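# The price of feedback in pointwise inference for online nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a data stream, new covariates often depend on earlier responses. We determine, up to constants, how much this feedback can lengthen confidence intervals for a regression function at a point. The function lies in a known Hölder ball of smoothness $\beta$ on $\mathbb R^p$, the errors are conditionally sub-Gaussian with known scale, and the coverage level is fixed and at least 90%. The benchmark is the optimal length for the same covariates without feedback. In the worst case over feedback rules, the necessary inflation has order $\sqrt{\log\log n}$ if $\beta\le1$, order $\sqrt{\log n}$ if $\beta>1$ and $p=1$, and order $n^\kappa$ otherwise, where $1/\kappa=2+2\beta/(\beta-1)+4\beta/(p-1)$. One construction attains these orders and is valid at all sample sizes simultaneously. The lower bounds hold for Gaussian errors and known deterministic rules, which depend on $n$. In a varying coefficient model with a bounded regressor, the corresponding order is $n^{p/(4p+4\beta)}$.

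**Keywords:** confidence sequence; data stream; feedback; modulus of continuity; nonparametric regression

**2020 Mathematics Subject Classification:** 62G15; 62G08; 62L12

## 1 Introduction

Streams produced by markets, controllers and online platforms react to their own past. A response recorded now influences the covariates recorded later, usually through a mechanism that the analyst cannot model.

Kong and Xia [1] studied the efficiency of online kernel smoothers. Chen and Guo [2] derived normal limits for the local constant and local linear versions, and a test for the value of the regression function at a point. Their theory concerns independent observations, while their application regresses a volatility series on its own lags. This leads to a basic question. How much pointwise inference survives if one knows only that each covariate is determined before its error?

Without feedback the answer is known for every design. Donoho [3] showed that the optimal length of a confidence interval is governed by a modulus of continuity, and this result underlies the procedures in [4, 5]. With feedback, the known answers mainly concern parametric models. Optional stopping costs an iterated logarithm [6, 7]. In linear regression, the logarithmic loss found by Lai and Wei [8] is unavoidable and grows with the number of regressors [9, 10]. Lattimore [11], addressing a question in [12], showed in continuous time that the usual martingale bounds for linear and kernel regression cannot be improved in general. These lower bounds allow a free choice of feature vectors, so they do not determine the loss for a given smoothness class. For local constant smoothing with martingale errors, Delattre and Gaïffas [13] obtained design-dependent upper bounds.

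Near a point, a smooth function is close to a polynomial with finitely many coefficients. One might therefore expect feedback to cost at most a logarithm. We prove that this is false as soon as there are two covariates and more than one derivative, and we find the exact order of the worst-case cost in every dimension and for every smoothness. For two derivatives the cost is $n^{1/14}$ when $p=2$ and $n^{3/26}$ when $p=4$. The two logarithmic lower bounds adapt classical ideas. The main contributions are the polynomial lower bound and an upper bound that matches in all three cases.

The polynomial cost arises from covariates close to a hypersurface. There, feedback can use many small irregularities of the function to conceal its slope, much as feedback interacts with fixed effects in panel data [14, 15]. For the upper bound, we approximate the difference of two candidate functions to within a fixed *relative* error. This requires fine resolution only near its zero set, which locally has codimension at least one. The argument uses mixtures of martingales [7], adaptive piecewise polynomials in the manner of Birman and Solomyak [16], and a covering estimate related to Yomdin's theorem on almost polynomial functions [17].

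Section 2 treats regression and the associated test, and Section 3 treats varying coefficients. Section 4 gives the two algorithms used in the proofs, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Nonparametric regression and testing

### 2.1 Regression model with feedback

The observations satisfy

$$Y_t=m(X_t)+\varepsilon_t,\qquad X_t\in\mathbb R^p,\quad t=1,2,\ldots \tag{1}$$

For $\beta>0$ put $r=\lceil\beta\rceil-1$ and

$$\|g\|_\beta=\max\Big\{\max_{|\gamma|\le r}\|\partial^\gamma g\|_\infty,\ \max_{|\gamma|=r}\sup_{x\ne y}\frac{|\partial^\gamma g(x)-\partial^\gamma g(y)|}{|x-y|^{\beta-r}}\Big\}.$$

We use two assumptions.

**A1** For some filtration $(\mathcal F_t)$, the covariate $X_t$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal F_t$-measurable, and $E(e^{\lambda\varepsilon_t}\mid\mathcal F_{t-1})\le e^{\lambda^2/2}$ for all real $\lambda$.

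**A2** $\|m\|_\beta\le L$, where $\beta>0$ and $L>0$ are known.

Any other known error scale reduces to A1 by rescaling the responses. The target is $\partial^\nu m(x)$, where either $\nu=0$, or $|\nu|=1$ and $\beta>1$. These are the quantities estimated by local constant and local linear smoothers. Fix $\alpha\in(0,1/10]$. Positive constants $c,C$ depend only on $p,\beta,L,\alpha$ and may change between occurrences.

The modulus of the observed design is

$$\omega_n(x)=\sup\Big\{\partial^\nu g(x):\ \|g\|_\beta\le1,\ \sum_{t\le n}g(X_t)^2\le1\Big\}. \tag{2}$$

For a nonrandom design and independent $N(0,1)$ errors, the shortest fixed-length interval with coverage $1-\alpha$ under A2 has length of order $\omega_n(x)$, uniformly over designs [3]. Thus $\omega_n(x)$ is the accuracy that fresh responses at the same covariates would give.

We define the **price of feedback** $\Pi_n$ as the infimum of the numbers $\rho$ for which some estimator $\hat\theta_n$, based on the first $n$ observations, satisfies

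$$P\{|\hat\theta_n-\partial^\nu m(0)|\le\rho\,\omega_n(0)\}\ge1-\alpha$$

for every process obeying A1–A2. By translation, the choice of the origin loses no generality.

### 2.2 The confidence sequence

On a half-open cube $Q$ with side $s$ and centre $x_Q$, consider polynomials

$$P_Q(y)=s^\beta\sum_{|\gamma|\le r}k_\gamma\Big(\frac{y-x_Q}{s}\Big)^\gamma,\qquad k_\gamma\in\mathbb Z. \tag{3}$$

The *rounded Taylor polynomial* of $g$ on $Q$ takes $k_\gamma$ to be an integer nearest to $s^{|\gamma|-\beta}\partial^\gamma g(x_Q)/\gamma!$. By Taylor's theorem there is a constant $C_0$ such that this polynomial satisfies

$$\sup_Q|g-P_Q|\le C_0s^\beta\qquad\text{whenever }\|g\|_\beta\le2L. \tag{4}$$

A *tree function* $\phi$ is specified as follows.

- Its root is a cube of side $h=2^{-i}$ and centre $hj/4$, with $i\in\{0,1,\ldots\}$ and $j\in\mathbb Z^p$.
- A finite tree is formed by repeatedly splitting cubes into $2^p$ congruent children.
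- Each node carries a polynomial (3). For a child $Q'$ of a node $Q$ of side $s$, we require $\sup_{Q'}|P_{Q'}-P_Q|\le2C_0s^\beta$.

The function $\phi$ equals $P_Q$ on each leaf $Q$ and vanishes outside the root. If there are $N$ nodes and the root has coefficient vector $k$, set

$$\ell(\phi)=N+\log(2+i)+\log(2+|j|)+\log(2+|k|).$$

There are at most $2^N$ tree shapes with $N$ nodes. Given the polynomial of a parent, each child has a bounded number of admissible polynomials. Hence we can fix $C_1$ so that $\sum_\phi e^{-C_1\ell(\phi)}\le1$, where the sum runs over all labelled trees.

Let $\mathcal C_n$ be the set of functions $f$ with $\|f\|_\beta\le L$ such that, for every $\phi$,

$$\Big|\sum_{t\le n}\phi(X_t)\{Y_t-f(X_t)\}\Big|\le\frac18\sum_{t\le n}\phi(X_t)^2+4\Big\{C_1\ell(\phi)+\log\frac2\alpha\Big\}. \tag{5}$$

This set is convex, so $I_n(x)=\{\partial^\nu f(x):f\in\mathcal C_n\}$ is an interval. We write $|I_n(x)|$ for its length, taken to be zero if it is empty.

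### 2.3 Asymptotic properties

For $n\ge3$ define

$$\rho_n=\begin{cases}\sqrt{\log\log n},&\beta\le1,\\ \sqrt{\log n},&\beta>1,\ p=1,\\ n^\kappa,&\beta>1,\ p\ge2,\end{cases}\qquad \frac1\kappa=2+\frac{2\beta}{\beta-1}+\frac{4\beta}{p-1}. \tag{6}$$

**Theorem 2.1** Under A1–A2, with probability at least $1-\alpha$ we have $\partial^\nu m(x)\in I_n(x)$ for all $n$ and $x$. For every data set with $n\ge3$,

$$|I_n(x)|\le C\rho_n\,\omega_n(x)$$

at $x=0$. If $\beta>1$, this bound holds for all $|x|\le n$.

A *feedback rule* is a sequence of fixed functions that determine $X_t$ from $Y_1,\ldots,Y_{t-1}$. Given a rule, let $P_m$ be the law of the data under (1) with independent $N(0,1)$ errors.

**Theorem 2.2** For each large $n$ there is a feedback rule with the following property. Let $J_n$ be any interval, possibly designed for this rule, such that $P_m\{\partial^\nu m(0)\in J_n\}\ge1-\alpha$ for every $m$ satisfying A2. Then, under $m=0$,

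$$\liminf_{n\to\infty}P_0\{|J_n|\ge c\rho_n\,\omega_n(0)\}\ge\frac1{10}.$$

If $\beta>1$, the right side can be replaced by $1-2\alpha$.

**Corollary 2.1** For every $p\ge1$ and $\beta>0$, the price of feedback satisfies $\Pi_n\asymp\rho_n$.

The interval $I_n$ does not pay a polynomial price on a regular design.

**Theorem 2.3** Let $Q$ be the cube of side $h=2^{-i}\le1$ centred at the origin, and let $N_h$ count the $t\le n$ with $X_t\in Q$. Put $e(y)=(y^\gamma)_{|\gamma|\le r}$. Suppose that $N_hh^{2\beta}\ge\log(2+i)$ and that the smallest eigenvalue of

$$N_h^{-1}\sum_{t\le n,\ X_t\in Q}e(X_t/h)e(X_t/h)^{\mathrm T}$$

is at least $\lambda>0$. Then $|I_n(0)|\le C_\lambda h^{\beta-|\nu|}$.

If $N_h\asymp nh^p$ and the eigenvalue condition holds for $h$ of order $(\log\log n/n)^{1/(2\beta+p)}$, this is the usual rate with $n$ replaced by $n/\log\log n$.

### 2.4 Hypothesis test

Consider

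$$\mathrm H_0:\partial^\nu m(0)=\theta_0\quad\text{vs}\quad\mathrm H_1:\partial^\nu m(0)\ne\theta_0,$$

and reject as soon as $\theta_0\notin I_n(0)$. By Theorem 2.1, the Type I error is at most $\alpha$ under continuous monitoring. With probability at least $1-\alpha$, the test has rejected by any time $n\ge3$ at which $|\partial^\nu m(0)-\theta_0|>C\rho_n\omega_n(0)$. The next result shows what can happen at a small constant multiple of this boundary.

**Corollary 2.2** Let $p\ge2$ and $\beta>1$, and use Gaussian errors and the rules of Theorem 2.2. For any sequence of level-$\alpha$ tests with $\theta_0=0$, there are functions $m_n$ satisfying A2 at which the power is at most $\alpha+o(1)$, although the following holds with $P_{m_n}$-probability tending to one.

(a) For $\nu=0$: $|m_n(0)|\asymp n^{\kappa-1/2}$ and $\omega_n(0)\le Cn^{-1/2}$.

(b) For $|\nu|=1$: $\partial^\nu m_n(0)$ is a positive constant and $\omega_n(0)\le Cn^{-\kappa}$.

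In (b), fresh responses at the same covariates would determine the slope at a polynomial rate. The actual responses cannot distinguish it from zero.

## 3 Varying coefficient regression

Chen and Guo [2] close by proposing inference for varying coefficient models. Consider

$$Y_t=m_1(X_t)+m_2(X_t)Z_t+\varepsilon_t. \tag{7}$$

Assume that A1 holds, that $Z_t\in[-1,1]$ is $\mathcal F_{t-1}$-measurable, and that $m_1$ and $m_2$ satisfy A2. The target is $m_2(0)$, and its modulus is

$$\sup\Big\{g_2(0):\ \|g_1\|_\beta\le1,\ \|g_2\|_\beta\le1,\ \sum_{t\le n}\{g_1(X_t)+g_2(X_t)Z_t\}^2\le1\Big\}.$$

Define the price $\Pi_n^{\mathrm{vc}}$ from this modulus as in Section 2.1.

**Theorem 3.1** Under these assumptions, $\Pi_n^{\mathrm{vc}}\asymp n^{p/(4p+4\beta)}$ for every $p\ge1$ and $\beta>0$.

This model therefore has no logarithmic regime.

## 4 Algorithms

### 4.1 Approximation with relative error

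The input is a function $g$ with $\|g\|_\beta\le2L$, a root cube and a resolution $s_*>0$.

(I) Start from the root.

(II) Split a cube $Q$ of side $s$ whenever $s>s_*$ and $\inf_Q|g|<4C_0s^\beta$.

(III) Give every node the rounded Taylor polynomial of $g$.

By (4), the output is a tree function $\phi$. Each leaf violates one of the two conditions in (II), so on the root

$$|\phi-g|\le|g|/4+C_0s_*^\beta. \tag{8}$$

### 4.2 A feedback rule that conceals a slope

The rule is a certainty-equivalence regulator, in the spirit of the adaptive designs of Lai and Robbins [18]. It produces covariates $(U_t,Z_t)\in\mathbb R^q\times\mathbb R$. Its parameters are an integer $q\ge1$, a number $\beta'\in(0,\beta]$ and a constant $b>0$. We use $(q,\beta')=(p-1,\beta-1)$ for model (1) and $(q,\beta')=(p,\beta)$ for model (7).

Define $\rho$ by $n=\rho^{\,2+2\beta/\beta'+4\beta/q}$, so that $\rho^4=o(n)$. Put

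$$R=\rho^{-1/\beta'},\quad M=\lceil\rho^{2/q}\rceil,\quad d=M^q,\quad w=R/M,\quad T=4\lfloor n/(8d)\rfloor,\quad\tau=c_1T^{-1/2}.$$

Then

$$d\asymp\rho^2,\qquad T^{-1/2}\asymp w^\beta\asymp\rho/\sqrt n. \tag{9}$$

The *sites* are $u_j=wj$ for $j\in\{1,\ldots,M\}^q$. In any dimension, let $\chi$ denote a fixed smooth function with values in $[0,1]$, equal to one near the origin and supported in the open centred cube of side one. For signs $\xi_j=\pm1$ define

$$a_\xi(u)=\tau\sum_j\xi_j\,\chi\{(u-u_j)/w\}.$$

The bumps have disjoint supports, so $\|a_\xi\|_\beta\le C\tau w^{-\beta}$. By (9) we can fix $c_1\in(0,1]$ so that $\|a_\xi\|_\beta\le L/2$. Note that $a_\xi(0)=0$.

(I) Visit the sites in turn, taking $T$ consecutive observations with $U=u_j$ at site $j$. Set $S_0=0$ at the start of each visit.

(II) For the $k$th observation of a visit, use $Z=-(\tau/b)\tanh S_{k-1}$. After observing $Y$, set $S_k=S_{k-1}+\tau(Y-bZ)$.

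(III) Take the remaining observations, at least $n/2$ of them, at $(U,Z)=(0,0)$.

## 5 Conclusions

Under A1–A2, the fixed-design accuracy survives arbitrary feedback up to logarithmic factors exactly when $p=1$ or $\beta\le1$. Otherwise the worst-case loss is the power of $n$ in (6). The same intervals that attain this order have nearly the usual length on regular designs.

The polynomial lower bound uses nearly degenerate designs and does not assert such a loss for ordinary stationary autoregressions. We have determined orders rather than constants, with known smoothness and error scale. The intervals are defined by a convex program on the stored data, and we make no claim about computing them with small storage.

## Appendix

Sums over $t$ run over $t\le n$. We write $B_\delta$ for the closed ball of radius $\delta$ about the origin and $\partial_v$ for the derivative in direction $v$.

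**Lemma A.1** Let $g$ be the difference of two members of $\mathcal C_n$. Let $\phi$ be a tree function such that $|\phi-g|\le|g|/4+\eta$ on its root $Q$. Then

$$\sum_{X_t\in Q}g(X_t)^2\le C\big[\ell(\phi)+\eta^2\,\#\{t\le n:X_t\in Q\}\big].$$

**Proof** Applying (5) to both members, and using $\ell(\phi)\ge1$, gives

$$\sum_{X_t\in Q}(\phi g-\phi^2/4)(X_t)\le C\ell(\phi).$$

Put $e=\phi-g$. On $Q$ we have $e^2\le g^2/8+2\eta^2$, so

$$\phi g-\tfrac14\phi^2=\tfrac34g^2+\tfrac12eg-\tfrac14e^2\ge\tfrac12(g^2-e^2)\ge\tfrac7{16}g^2-\eta^2.\qquad\square$$

**Lemma A.2** Let $k\ge1$, $A\ge1$ and $0<\delta\le1$, and let $v_0$ be a unit vector. Suppose that $G$ is $k$ times continuously differentiable and that, on $B_\delta$,

$$|\partial_v^kG|\le A\ \text{ for all unit }v,\qquad|\partial_v^kG|\ge\tfrac12\ \text{ for all unit }v\text{ with }|v-v_0|\le\delta.$$

Then, for $0<s\le1$, the set $\mathcal Z=\{y\in B_{\delta/2}:|G(y)|\le s^k\}$ meets at most $Cs^{1-p}$ cubes of any grid of side $s$. Here $C$ depends only on $p,k,A,\delta$.

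**Proof** We may assume that $s$ is below a small constant, since otherwise the number of cubes is bounded. All segments used below then lie in $B_\delta$.

Choose a finite set $V$ of unit vectors within $\delta$ of $v_0$ on which no nonzero homogeneous polynomial of degree at most $k$ vanishes identically. By rotating one fixed set, we make all constants independent of $v_0$.

Let $y$ be within $\sqrt p\,s$ of $\mathcal Z$, and put $b_j=\max_{v\in V}|\partial_v^jG(y)|$ for $0\le j\le k$. By equivalence of norms, every $j$th derivative at $y$ in a unit direction is at most $Cb_j$ in absolute value. Also $1/2\le b_k\le A$. Taylor's theorem therefore gives $b_0\le C_2\max_{1\le j\le k}b_js^j$ with $C_2\ge1$. Hence

$$b_0\le\max_{1\le j\le k}b_j\sigma^j\qquad\text{for all }\sigma\ge C_2s. \tag{10}$$

Let $H=2(k+2A)$. For $i<j$ with $b_i,b_j>0$, the $\sigma$ for which $b_i\sigma^i/(b_j\sigma^j)\in[1/H,H]$ form an interval of logarithmic length at most $2\log H$. There are at most $k(k+1)/2$ such intervals, so some $\sigma\in[C_2s,\,C_2H^{(k+1)^2}s]$ avoids them all. For this $\sigma$, one term $b_j\sigma^j$ exceeds $H$ times each of the others. By (10), $j\ge1$.

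Take $v\in V$ attaining $b_j$, and set $F(z)=\partial_v^{j-1}G(y+zv)$. Then $|F(0)|\le b_j\sigma/H$. If $j<k$ and $|z|\le\sigma$, then

$$|F'(z)-F'(0)|\le\sum_{j<l<k}b_l\sigma^{l-j}+A\sigma^{k-j}\le(k+2A)b_j/H=b_j/2.$$

If $j=k$, then $|F'|\ge1/2$. In both cases $|F'|\ge b_j/(2A)$ on $[-\sigma,\sigma]$. Since $H>2A$, the function $F$ has a zero in this interval.

Thus $y$ is within $Cs$, along a direction $v\in V$, of a zero of $\partial_v^{j-1}G$ for some $1\le j\le k$. By Rolle's theorem, this function has at most $k$ zeros on each chord of $B_\delta$ parallel to $v$. Fubini's theorem, summed over $v$ and $j$, shows that the $\sqrt p\,s$-neighbourhood of $\mathcal Z$ has volume at most $Cs$. This neighbourhood contains every grid cube meeting $\mathcal Z$, and each cube has volume $s^p$. $\square$

**Proof of Theorem 2.1** *Coverage.* For each $\phi$ and each sign, A1 makes

$$\exp\Big\{\pm\frac14\sum_t\phi(X_t)\varepsilon_t-\frac1{32}\sum_t\phi(X_t)^2\Big\}$$

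a nonnegative supermartingale in $n$ that starts from one. The probability that it ever exceeds $2e^{C_1\ell(\phi)}/\alpha$ is at most $\alpha e^{-C_1\ell(\phi)}/2$. A union bound shows that $m\in\mathcal C_n$ for all $n$ with probability at least $1-\alpha$.

*Choice of scale.* Write $\rho=\rho_n$ and let $g$ be the difference of two members of $\mathcal C_n$. We must show that $|\partial^\nu g(x)|\le C\rho\,\omega_n(x)$.

Using a translate of a fixed function, divided by $\sqrt n$, in (2) shows that $\omega_n(x)\ge c/\sqrt n$. We may therefore assume that $n$ is large and that $|\partial^\nu g(x)|>\rho/\sqrt n$. Put

$$a_l=\max_{|v|=1}|\partial_v^lg(x)|,\qquad R=\max_{0\le l\le r}(a_l/\rho)^{1/(\beta-l)},$$

and let $l=k$ attain the second maximum. The $a_l$ are bounded and $a_{|\nu|}>\rho/\sqrt n$, so $n^{-C}\le R\le1$. Moreover,

$$R\le C\rho^{-1/(\beta-1)}\qquad\text{if }k\ge1. \tag{11}$$

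Let $G(y)=g(x+Ry)/(\rho R^\beta)$. Its derivatives at the origin in unit directions, of orders $0,\ldots,r$, are bounded by one. Its partial derivatives of order $r$ have Hölder constant at most $2L/\rho\le1$. Hence its Hölder norm on $B_1$ is at most $C$.

For some unit $v_0$ we have $|\partial_{v_0}^kG(0)|=1$. The norm bound then gives a constant $\delta\in(0,1)$ such that

$$|\partial_v^kG(y)|\ge1/2\qquad\text{for }|y|\le\delta,\quad|v|=1,\quad|v-v_0|\le\delta. \tag{12}$$

Choose $h=2^{-i}$ with $\delta R/(4\sqrt p)<h\le\delta R/(2\sqrt p)$. Let $Q$ be a root of side $h$ whose centre $hj/4$ is nearest to $x$. Then

$$x+[-h/4,h/4]^p\subset Q\subset x+B_{\delta R/2}.$$

*Size of the tree.* Run the algorithm of Section 4.1 on $Q$ with $s_*=(\rho/\sqrt n)^{1/\beta}$. After rescaling, a split cube of side $s$ has side $s/R\le1$ and contains a point at which

$$|G|<\frac{4C_0}{\rho}(s/R)^\beta\le\frac12(s/R)^k.$$

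If $k=0$, which always holds when $\beta\le1$, then (12) excludes any split, and $N=1$.

If $k\ge1$, Lemma A.2 shows that at most $C(R/s)^{p-1}$ cubes of side $s$ are split. Sum over the dyadic $s\in(s_*,h]$. For $p=1$ this gives $N\le C\log n=C\rho^2$. For $p\ge2$, (11) and (6) give

$$N\le1+C(R/s_*)^{p-1}\le1+C\big(\sqrt n\,\rho^{-1-\beta/(\beta-1)}\big)^{(p-1)/\beta}\le C\rho^2.$$

We next bound the other terms of $\ell(\phi)$. The root coefficients are at most $C\rho$ in absolute value, by the bound on $G$ and $h\asymp R$. Since $h\ge n^{-C}$, we have $\log(2+i)\le C\log\log n$. If $x=0$, then $j=0$. If $\beta>1$ and $|x|\le n$, then $\log(2+|j|)\le C\log n\le C\rho^2$. Therefore $\ell(\phi)\le C\rho^2$, and Lemma A.1 with (8) yields

$$\sum_{X_t\in Q}g(X_t)^2\le C\rho^2. \tag{13}$$

*Comparison with the modulus.* Put $\tilde g(y)=g(y)\chi\{2(y-x)/h\}$, which is supported in $Q$. It has the form $\rho R^\beta\tilde G\{(y-x)/R\}$ with $\|\tilde G\|_\beta\le C$. As $R\le1$, this gives $\|\tilde g\|_\beta\le C\rho$. Together with (13), it follows that $\pm\tilde g/(C\rho)$ are admissible in (2). Hence

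$$|\partial^\nu g(x)|=|\partial^\nu\tilde g(x)|\le C\rho\,\omega_n(x).\qquad\square$$

**Lemma A.3** Use the rule and notation of Section 4.2, with independent $N(0,1)$ errors. Let $P_0$ be the law under $Y_t=\varepsilon_t$. Let $\bar P$ be the average, over independent uniform signs $\xi_j$, of the laws under $Y_t=a_\xi(U_t)+bZ_t+\varepsilon_t$.

(a) The total variation distance between $\bar P$ and $P_0$ tends to zero.

(b) On an event $E_n$ with $P_0(E_n)\to1$, the following holds. If $g(u,z)$ is differentiable in $z$ and a function $D(u)$ satisfies

$$\sum_tg(U_t,Z_t)^2\le1,\qquad\|D\|_{\beta'}\le1,\qquad\sup_{u,\ |z|\le\tau/b}|\partial_zg(u,z)-D(u)|\le\frac1\rho,$$

then $|D(0)|\le C/\rho$. The constant may also depend on $q,\beta',b$.

**Proof** (a) Under $\bar P$, the observations at site $j$ satisfy $Y-bZ=\tau\xi_j+\varepsilon$. By Bayes' formula, the posterior mean of $\xi_j$ before the $k$th of them is $\tanh S_{k-1}$. Given the observed past, the next response is therefore $W+\varepsilon$, where $W=\tau(\xi_j-\tanh S_{k-1})$ has mean zero, variance at most $\tau^2$, and $|W|\le2\tau$.

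Let $W'$ be a conditionally independent copy of $W$. The chi-square divergence of this conditional law from $N(0,1)$ is

$$Ee^{WW'}-1\le E(WW')^2\le\tau^4,$$

where we used $e^y\le1+y+y^2$ for $|y|\le1$. In step (III) the two conditional laws agree. By the chain rule and (9),

$$\mathrm{KL}(\bar P,P_0)\le n\tau^4\le C\rho^4/n\to0.$$

Pinsker's inequality gives (a).

(b) Call a site *good* if $S_{k-1}\le2$ for all $k\le T/4$ and $S_{k-1}\ge4$ for all $3T/4<k\le T$. Under $P_0$, $S_k$ differs by at most $\tau^2T\le1$ from $\tau$ times the sum of the first $k$ errors of the visit. For a Brownian motion $B$, the event

$$\max_{[0,1/4]}c_1B<1,\qquad\min_{[3/4,1]}c_1B>5$$

has positive probability. By Brownian scaling, each site is good with probability at least a constant $2c_2>0$. The visits are independent under $P_0$. Let $E_n$ be the event that at least $c_2d$ sites are good. Then $P_0(E_n)\to1$.

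At a good site, pair observation $k$ with observation $k+3T/4$ for $k\le T/4$. The two values of $Z$ differ by at least $c\tau$. By the mean value theorem, the two values of $g$ differ by at least $c\tau(|D(u_j)|-1/\rho)_+$. Square and sum over all pairs. Since $T\tau^2=c_1^2$,

$$\sum_{j\text{ good}}\big(|D(u_j)|-1/\rho\big)_+^2\le C.$$

As $d\asymp\rho^2$, on $E_n$ we have $|D(u_j)|\le C/\rho$ at no fewer than $c_2d/2$ sites.

Let $F(y)$ be the Taylor polynomial of degree $\lceil\beta'\rceil-1$ of $D(Ry)$ at zero, and let $\|F\|$ be its supremum norm on $[0,1]^q$. On this cube, $|D(Ry)-F(y)|\le CR^{\beta'}=C/\rho$ and $|\nabla F|\le C\|F\|$. Hence $|F|\le C/\rho+C\|F\|/M$ on a union of grid cells of side $1/M$ with total volume at least $c_2/2$.

The Remez inequality [19] states that $\|F\|\le\{4q/\mathrm{vol}(\Omega)\}^{\deg F}\sup_\Omega|F|$ for every measurable $\Omega\subset[0,1]^q$ of positive volume. Thus $\|F\|\le C/\rho+C\|F\|/M$. Since $M\to\infty$, we obtain $|D(0)|\le\|F\|\le C/\rho$ for large $n$. $\square$

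**Proof of Theorem 2.2** The first two cases use a common reduction. Suppose that a mixture of laws $P_m$, with every $m$ satisfying A2 and $|\partial^\nu m(0)|\ge\Delta$, is within $o(1)$ of $P_0$ in total variation. With $P_0$-probability at least $1-2\alpha-o(1)$, the interval $J_n$ then contains both zero and a point of absolute value at least $\Delta$. So it suffices to show that $\omega_n(0)\le C\Delta/\rho_n$ with $P_0$-probability tending to one.

*Case 1: $p\ge2$ and $\beta>1$.* If $|\nu|=1$, permute the coordinates so that $\partial^\nu=\partial_p$. Use Section 4.2 with $(q,\beta')=(p-1,\beta-1)$, so that $\rho=\rho_n$. Put $\zeta=\tau/b$ and

$$X_t=(U_t,Z_t+\zeta),\qquad m_\xi(u,z+\zeta)=a_\xi(u)+bz\chi(z).$$

For a small constant $b$, every $m_\xi$ satisfies A2. For large $n$ we have $\chi=1$ on $[-\zeta,\zeta]$, so the mixture of the laws $P_{m_\xi}$ is the law $\bar P$ of Lemma A.3. Moreover,

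$$m_\xi(0)=-\tau,\qquad\partial_pm_\xi(0)=b.$$

Let $g$ be admissible in (2) and put $D(u)=\partial_pg(u,0)$. Then $\|D\|_{\beta-1}\le1$, and for $|z|\le\zeta$,

$$|\partial_pg(u,z+\zeta)-D(u)|\le C\zeta^{\min(1,\beta-1)}=o(1/\rho).$$

The last step follows from (9), which gives $\zeta\asymp\rho/\sqrt n=o(1/\rho)$ and $\zeta\asymp w^\beta=o(R)$, together with $R^{\beta-1}=1/\rho$.

Apply Lemma A.3(b) to $g(u,z+\zeta)$. On $E_n$ it gives $|\partial_pg(0)|\le C/\rho$. The observations in step (III) give $|g(0,\zeta)|\le\sqrt{2/n}$, so

$$|g(0)|\le\sqrt{2/n}+C\zeta/\rho\le C/\sqrt n.$$

The reduction applies with $\Delta=b$ for the slope and with $\Delta=\tau\asymp\rho/\sqrt n$ for the value.

*Case 2: $p=1$ and $\beta>1$.* Put $t_0=\lceil\sqrt n\rceil$ and $\zeta=n^{-1/8}$. With a small constant $b$, use the stochastic approximation rule

$$X_t=\zeta-A_{t-1}/b,\qquad A_t=\sum_{l\le t}\frac{Y_l}{l+t_0}.$$

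First let the regression function be $a+b(x-\zeta)$ with $a\sim N(0,1/t_0)$. Then $Y_t+A_{t-1}=a+\varepsilon_t$. By induction, the posterior of $a$ at time $t$ is $N(A_t,1/(t+t_0))$. The responses are thus independent, with laws $N(0,1+1/(t-1+t_0))$. Their joint law has Kullback–Leibler divergence $O(1/t_0)$ from $P_0$.

Under $P_0$, Kolmogorov's inequality gives $\max_t|A_t|=O_P(n^{-1/4})$. Hence, under both laws, all $X_t$ lie in $[0,2\zeta]$ with probability tending to one. Also $|a|\le b\zeta/2$ with probability tending to one. We may therefore restrict the prior to such $a$ and replace the linear function by

$$m_a(x)=\{a+b(x-\zeta)\}\chi(x),$$

at a cost $o(1)$ in total variation. These functions satisfy A2, with $m_a'(0)=b$ and $|m_a(0)|\ge b\zeta/2$.

For each power $T$ of 4 in $[t_0,n/4]$, put $V_T=\sum_{T\le t<2T}(A_{t+2T}-A_t)^2$. Under $P_0$ these variables are independent. Each difference is centred Gaussian with variance between $2/(25T)$ and $2/T$, so $EV_T\ge2/25$ and $EV_T^2\le12$. The number of such $T$ is of order $\log n$, and the pairs of indices are disjoint. By Chebyshev's inequality, with probability tending to one,

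$$\sum_t(X_t-\bar X)^2\ge\frac1{2b^2}\sum_TV_T\ge c\log n,$$

where $\bar X$ is the mean covariate.

Let $g$ be admissible in (2). On $[0,2\zeta]$ we have $|g'-g'(0)|\le\eta$, where $\eta=C\zeta^{\min(1,\beta-1)}$. Thus

$$(|g'(0)|-\eta)_+^2\sum_t(X_t-\bar X)^2\le\frac1{2n}\sum_{s,t}\{g(X_s)-g(X_t)\}^2\le1.$$

It follows that $|g'|\le C/\sqrt{\log n}$ on $[0,2\zeta]$. Some $X_t$ has $|g(X_t)|\le n^{-1/2}$, so $|g(0)|\le C\zeta/\sqrt{\log n}$. The reduction applies with $\Delta=b$ for the slope and $\Delta=b\zeta/2$ for the value.

*Case 3: $\beta\le1$.* Put $K=\lfloor\sqrt{\log n}\rfloor$ and $\lambda=\log K$. For $1\le k\le K$, let $\theta_k=K^{-k}$ and let $P_k$ be the law under $m=\theta_k\chi$. For large $n$ these functions satisfy A2, and the windows $W_k=[\lambda\theta_k^{-2},3\lambda\theta_k^{-2}]$ are disjoint subsets of $[1,n]$. Define

$$\Lambda_k(t)=\exp\Big(\theta_k\sum_{l\le t}Y_l-t\theta_k^2/2\Big).$$

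The rule samples at the origin until the first $t$ such that $t\in W_k$ and $K\le\Lambda_k(t)\le2K$ for some $k$. Afterwards it samples at a fixed point outside the support of $\chi$. Let $\mathcal A_k$ be the event that this switch occurs in $W_k$. On $\mathcal A_k$,

$$K\le dP_k/dP_0\le2K,\qquad\omega_n(0)\le\theta_k/\sqrt\lambda.$$

In particular, $P_0(\mathcal A_k)\le1/K$.

Consider sampling at the origin without a switch, with $m=\theta_k\chi$. Then $\log\Lambda_k$ equals $\lambda/2+O_P(\sqrt\lambda)$ at the start of $W_k$ and $3\lambda/2+O_P(\sqrt\lambda)$ at its end. By a fourth-moment bound, some increment in the window exceeds $\log2$ with probability $O(\lambda\theta_k^2)$. Hence $\Lambda_k$ visits $[K,2K]$ during $W_k$ with probability $1-o(1)$, uniformly in $k$.

Up to the end of $W_{k-1}$, the laws $P_k$ and $P_0$ have divergence at most $3\lambda/(2K^2)=o(1)$. An earlier switch therefore has $P_k$-probability at most $(k-1)/K+o(1)$. This gives $P_k(\mathcal A_k)\ge1-(k-1)/K-o(1)$, and

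$$\sum_kP_0(\mathcal A_k,\ \theta_k\in J_n)\ge\frac1{2K}\sum_k\{P_k(\mathcal A_k)-\alpha\}\ge\frac14-\frac\alpha2-o(1).$$

Requiring also $0\in J_n$ leaves probability at least $1/4-3\alpha/2-o(1)\ge1/10-o(1)$. On this event $|J_n|\ge\sqrt\lambda\,\omega_n(0)$, and $\lambda\asymp\log\log n$. $\square$

**Proof of Corollary 2.1** For the upper bound, use the midpoint of $I_n(0)$, or zero if the interval is empty. For the lower bound, apply Theorem 2.2 to the interval with endpoints $\hat\theta_n\pm\rho\,\omega_n(0)$. Since $\omega_n(0)>0$, this gives $2\rho\ge c\rho_n$ for large $n$. $\square$

**Proof of Theorem 2.3** Let $g$ be the difference of two members of $\mathcal C_n$. Let $\phi$ be the one-node tree function given by its rounded Taylor polynomial on $Q$, with coefficient vector $k$. By (4), Lemma A.1 and $N_hh^{2\beta}\ge\log(2+i)$,

$$\lambda N_hh^{2\beta}|k|^2\le\sum_t\phi(X_t)^2\le C\{\ell(\phi)+N_hh^{2\beta}\}\le CN_hh^{2\beta}\log(2+|k|).$$

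Hence $|k|\le C_\lambda$. Finally, $|\partial^\nu g(0)|\le(|k|+1)h^{\beta-|\nu|}$. $\square$

**Proof of Corollary 2.2** Use Case 1 of the proof of Theorem 2.2. By Lemma A.3, the power averaged over $\xi$ is at most $\alpha+o(1)$, and $\eta_n=\bar P(E_n^c)\to0$. By Markov's inequality, all but a fraction $\sqrt{\eta_n}$ of the sign vectors satisfy $P_{m_\xi}(E_n^c)\le\sqrt{\eta_n}$. One of these has power at most $\alpha+o(1)$. The required values of the target, and the bounds for $\omega_n(0)$ on $E_n$, were obtained in Case 1. $\square$

**Proof of Theorem 3.1** Put $\rho=n^{p/(4p+4\beta)}$.

For the upper bound, use (5) with $f=f_1(x)+f_2(x)z$ and $\phi=\phi_1(x)+\phi_2(x)z$. Here $f_1,f_2$ satisfy A2, $\phi_1,\phi_2$ are tree functions, and $\ell(\phi)=\ell(\phi_1)+\ell(\phi_2)$. The weights $e^{-C_1\ell(\phi)}$ still sum to at most one, so the coverage proof is unchanged. The proof of Lemma A.1 is also unchanged when the two trees share a root.

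Let $g=g_1(x)+g_2(x)z$ be the difference of two members of this confidence set. Take a root $Q$ centred at zero with dyadic side $h\asymp\rho^{-1/\beta}$, $h\le1$. Split every cube until its side is at most $s_*=(\rho/\sqrt n)^{1/\beta}$, and use the rounded Taylor polynomials of $g_1$ and $g_2$. Then $|\phi-g|\le2C_0\rho/\sqrt n$ on $Q\times[-1,1]$, and

$$\ell(\phi)\le C(h/s_*)^p+C\log n\le C(\sqrt n/\rho^2)^{p/\beta}+C\log n\le C\rho^2.$$

Lemma A.1 gives $\sum_{X_t\in Q}g(X_t,Z_t)^2\le C\rho^2$. Also $\|g_l\,\chi(\cdot/h)\|_\beta\le Ch^{-\beta}\le C\rho$ for $l=1,2$. Hence $|g_2(0)|$ is at most $C\rho$ times the modulus. Taking the midpoint of the resulting interval gives $\Pi_n^{\mathrm{vc}}\le C\rho$.

For the lower bound, use Section 4.2 with $(q,\beta')=(p,\beta)$, $b=L$ and $X_t=U_t$. The number $\rho$ defined there is the present one, and $|Z_t|\le1$ for large $n$. By Lemma A.3(a), the mixture over $(m_1,m_2)=(a_\xi,L)$ is within $o(1)$ of the law under $(0,0)$. Every interval with coverage $1-\alpha$ therefore has length at least $L$ with $P_0$-probability at least $1-2\alpha-o(1)$. Lemma A.3(b), with $D=g_2$, shows that the modulus is at most $C/\rho$ on $E_n$. Hence $\Pi_n^{\mathrm{vc}}\ge c\rho$. $\square$
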